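\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Protected probabilistic classification\\ under many loss functions at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk, Petej, and Gammerman showed that a probabilistic classifier can be recalibrated online so that it tracks a changing calibrating function and never loses more than a constant, the price of protection, relative to the original classifier. Their theorem is about the log loss; measured by the number of errors, their price is infinite. For binary labels, we extend both parts of the theorem to the log loss together with any $N$ bounded proper losses, with no assumptions on the data. This adds $(N/2+o(1))\log n$ to the log-loss regret over $n$ steps, and the coefficient $N/2$ is optimal. Protecting all Lipschitz proper losses adds $\sqrt n$, up to logarithmic factors. Protecting all bounded proper losses forces linear regret in general, but when the classifier has finitely many outputs the optimal additional term is of order $\log^2 n$.
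\end{abstract}

\section{Introduction}

A classifier that stays in use for a long time tends to become miscalibrated. Vovk, Petej, and Gammerman \cite{VPG} attach to such a \emph{base} classifier a procedure that corrects its predictions online. Their main theorem has two parts. The cumulative log loss of the corrected predictions exceeds that of the base predictions by at most a constant, called the price of protection. It is also close to the loss of any sequence of calibrating functions with few switches.

People who act on the predictions have their own loss functions, such as the number of errors or a cost-weighted version of it. The theorem does not protect them: we will see that the procedure of \cite{VPG} can make $0.4n$ more errors in $n$ steps than the base classifier. This raises two questions.
\begin{description}
\item[Price] Can one sequence of predictions have a finite price of protection under many loss functions simultaneously?
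\item[Regret] How much of the tracking guarantee has to be given up for this?
\end{description}
Our main result, Theorem~\ref{thm:main}, protects any $N$ bounded proper losses at an arbitrarily small price, retains the price in the log loss, and gives a tracking bound under each of the $N+1$ losses. For $N=0$ it is the guarantee of \cite{VPG}. Together with a lower bound, it identifies the optimal log-loss regret with $k$ switches as $(k+N/2+o(1))\log n$. We also answer both questions for two infinite classes of losses.

For a single bounded loss, constant regret to a distinguished expert is known to be compatible with small regret to the others \cite{EKMW,KP,SNL}; see \cite{HCV} for recent work. The closest result for several losses is that of Chernov and Vovk \cite{CV09}, who obtain constant regret under finitely many proper losses provided all of them are mixable. The number of errors is not mixable, and when they combine it with the Brier loss \cite[Section 4.4]{CV10} its regret bound grows with $n$. Work on omniprediction, U-calibration, and recalibration \cite{OKK,LLR,FLMS,HTY} covers much wider classes of losses, again with growing bounds (of order $\sqrt n$ or more for general bounded losses). To our knowledge, no published procedure combines logarithmic log-loss regret with a finite price under several non-mixable losses.

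Section~\ref{sec:price} gives the definitions and Section~\ref{sec:algorithm} our main procedure. The guarantees are stated in Section~\ref{sec:theory} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions, and two appendixes contain the proofs.

\section{Loss functions and the price of protection}
\label{sec:price}

At step $n$ a procedure receives a base prediction $p_n\in(0,1)$, outputs its own prediction, and then sees the label $y_n\in\{0,1\}$. We write $B_q(1):=q$, $B_q(0):=1-q$, and $\E_q$ for the expectation over $y\sim B_q$. Logarithms are natural.

A loss $\ell:\{0,1\}\times(0,1)\to\mathbb R$ is \emph{proper} if $\E_q\ell(y,q)\le\E_q\ell(y,q')$ for all $q,q'$. An example is the log loss $\lambda(y,q):=-\log B_q(y)$. A \emph{unit loss} is a proper loss with values in $[0,1]$. Any decision maker whose losses lie in $[0,1]$ and who acts optimally under the announced probability defines a unit loss. The basic examples are the \emph{threshold losses}
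\[
  \ell^c(y,q):=(1-c)y+(c-y)1_{q>c},\qquad c\in(0,1),
\]
whose mixtures generate the others \cite{Schervish}; the loss $2\ell^{1/2}$ counts errors. If $\ell$ is proper and $q<q'$, then
\begin{equation}\label{eq:proper}
  \ell(y,q')-\ell(y,q)=w(c-y)\quad\text{for some $w\ge0$ and $c\in[q,q']$}.
\end{equation}
Indeed, the left-hand side extends to an affine function of $y$ that is nonnegative at $q$ and nonpositive at $q'$. So $\ell(0,\cdot)$ is nondecreasing and $\ell(1,\cdot)$ is nonincreasing. For unit losses, $w\le2$.

A procedure may randomize, and its loss at each step is averaged over its randomization. It may also output $q+$ or $q-$, whose losses are the one-sided limits $\ell(y,q\pm)$. This amounts to announcing $q$ and telling a decision maker who is indifferent at $q$ how to break the tie.

Fix a finite family of calibrating functions $f_\theta:(0,1)\to(0,1)$, $\theta\in\Theta$, with $f_{\mathbf 0}$ the identity. If $L^\ell_n$ is the cumulative loss of the procedure, its \emph{gain} and its \emph{regret} to $\theta_1,\dots,\theta_n$ are
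\[
  G^\ell_n:=\sum_{t=1}^n\ell(y_t,p_t)-L^\ell_n,
  \qquad
  R^\ell_n:=L^\ell_n-\sum_{t=1}^n\ell(y_t,f_{\theta_t}(p_t)).
\]
The \emph{price of protection under $\ell$} is the supremum of $-G^\ell_n$ over all $n$, base predictions, and labels.

We also fix a prior probability measure $\mu$ on $\Theta^\infty$. Let $C=C(\theta_1,\dots,\theta_n)$ be minus the logarithm of the prior probability of starting with $\theta_1,\dots,\theta_n$. Let $k$ be the number of \emph{switches}, i.e., of $t\le n$ with $\theta_t\ne\theta_{t-1}$, where $\theta_0:=\mathbf 0$. The prior of \cite{VPG}, which follows \cite{HW,V99}, is a mixture of Markov chains with jumping rates $J$ in a finite set $\mathbf J$. With $J':=(1-1/|\Theta|)J$, it satisfies
\begin{equation}\label{eq:C}
  C\le\log|\mathbf J|+k\log\frac{|\Theta|-1}{J'}+(n-k)\log\frac1{1-J'}.
\end{equation}
The theorem in \cite[Section 4]{VPG} says that their Composite Jumper predictor with parameter $\pi\in(0,1)$ has price $\log\frac1\pi$ under $\lambda$, and that its regret $R^\lambda_n$ is at most $\log\frac1{1-\pi}$ plus the right-hand side of \eqref{eq:C}. (It is printed with $n-k-1$ in place of $n-k$; the chain makes $n$ transitions from $\theta_0$.)

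\begin{remark}\label{rem:deterministic}
Randomization is unavoidable. Let
\begin{equation}\label{eq:f}
  f(p):=\frac{\mathrm ep}{\mathrm ep+1-p},
\end{equation}
one of Cox's functions \cite{Cox} used in the experiments of \cite{VPG}. Give a deterministic procedure the base prediction $0.4$ at every step, and let the label be $0$ exactly when its prediction exceeds $1/2$. If this happens $d$ times, it makes $d$ more errors than the base classifier. Its log loss is at least $n\log2$, and $f(0.4)\approx0.644$, so its regret to the constant sequence $f$ is at least $n/4-0.6d$. For the Composite Jumper with the parameters of \cite{VPG}, that regret is at most $10^{-4}n+O(1)$. Hence $d\ge0.4n$ for large $n$.
\end{remark}

\section{Protecting several decision makers}
\label{sec:algorithm}

Fix unit losses $\ell_1,\dots,\ell_N$ and numbers $\pi\in(0,1)$, $\epsilon\in(0,1]$. Put $\ell_0:=\lambda$, and write $G^j_n$, $R^j_n$ for the gain and regret under $\ell_j$.

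Our procedure randomizes only to break ties. Its output is a pair $\xi=(q,s)\in(0,1)\times[-1,1]$, which stands for $q$ with probability $1-|s|$ and for $q+$ or $q-$, according to the sign of $s$, with probability $|s|$. As in \cite{V05}, we order the pairs lexicographically. In the order topology they form a connected space. Each $\ell_j(y,\cdot)$ is continuous and monotone on this space, and $\E_q\ell_j(y,\xi)\le\E_q\ell_j(y,q')$ for all $q'$, by passing to the limit in the definition of a proper loss.

The regrets are collected in the test supermartingale
\begin{equation}\label{eq:T}
  T_n:=\frac1{N+1}\int\biggl(\exp(R^0_n)+\sum_{j=1}^N\sum_{\eta}\frac\eta2\exp\Bigl(\eta R^j_n-\frac{\eta^2n}2\Bigr)\biggr)\,\mathrm d\mu,
\end{equation}
where $\eta$ ranges over $1,\frac12,\frac14,\dots$. Defensive forecasting \cite{V05,CV09} would keep $T_n$ from growing. We will instead keep from growing the ratio of $T_n$ to a product of \emph{accounts}, one for each loss:
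\[
  U^0_n:=\frac{1-\pi\exp(-G^0_n)}{1-\pi},
  \qquad
  U^j_n:=\frac{\phi_n(\epsilon+G^j_n)}{\phi_0(\epsilon)},\quad j=1,\dots,N,
\]
where
\[
  \phi_n(x):=\frac x{\sqrt{a_n+b_nx^2}},\qquad
  b_n:=\frac1{(n+2)\log^2(n+2)},\qquad
  a_n:=7-4\sum_{t=1}^nb_t.
\]
Since $\sum_{t\ge1}b_t\le1/\log2$, we have $a_n>1$. Each account starts at $1$ and reaches $0$ exactly when the permitted price has been spent.

\begin{algorithm}[bt]
\caption{Protection under $\ell_0,\dots,\ell_N$ ($(p_1,p_2,\dots)\mapsto(\xi_1,\xi_2,\dots)$)}
\label{alg:main}
\begin{algorithmic}[1]
\For{$n=1,2,\dots$}
  \State Read $p_n$ and regard $T_n$, $U^j_n$ as functions of the label $y$ and output $\xi$.
  \State Output as $\xi_n$ any solution of
  \[
    T_n(1,\xi)\prod_{j=0}^NU^j_n(0,\xi)^+=T_n(0,\xi)\prod_{j=0}^NU^j_n(1,\xi)^+.
  \]
  \State Read $y_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} makes the ratio independent of the next label by solving a one-dimensional equation. It works for two reasons. Moving from $p_n$ to $q$ is a favourable bet for every decision maker if $q$ is the true probability. Moreover, all these bets win on the same label, so the product of the accounts is a favourable bet too. For $N=0$ and the prior of \cite{VPG}, the algorithm is the Composite Jumper predictor.

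\section{Theoretical guarantees}
\label{sec:theory}

The results of this section are proved in Appendix~\ref{app:upper}. They hold for all sequences of labels, and none of the procedures needs to know $n$.

\begin{theorem}\label{thm:main}
The price of protection of Algorithm~\ref{alg:main} is at most $\log\frac1\pi$ under the log loss and at most $\epsilon$ under each of $\ell_1,\dots,\ell_N$. For all $n$ and all $\theta_1,\dots,\theta_n$,
\[
  R^0_n\le A\qquad\text{and}\qquad R^j_n\le\tfrac52\sqrt{nA},\quad j=1,\dots,N,
\]
where
\begin{equation}\label{eq:A}
  A:=C+\log\frac1{1-\pi}+\log(N+1)+N\log\frac{3\sqrt{n+2}\,\log(n+2)}\epsilon.
\end{equation}
\end{theorem}

By \eqref{eq:C}, the first two terms of \eqref{eq:A} give the regret bound of \cite{VPG}. Each further loss costs about $\frac12\log n$, half the cost of a switch. The term of \eqref{eq:C} that is linear in $n$ can be removed by the known device of a uniform prior on $J'\in[0,1]$ \cite{V99,KdR}, which gives $C\le\log\bigl((n+1)\binom nk(|\Theta|-1)^k\bigr)$. Then $A=O((k+N+1)\log n)$.

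\begin{remark}
The proof shows that $\sqrt{n+2}\,\log(n+2)$ may be replaced by $\epsilon+G^j_n$ in the contribution of $\ell_j$ to \eqref{eq:A}. A decision maker therefore costs more than a constant only when he actually profits from the recalibration.
\end{remark}

The bound \eqref{eq:A} is linear in $N$, so infinite classes of losses need other procedures. The next theorem assumes that the predictions are truncated, as they are in the experiments of \cite{VPG}.

\begin{theorem}\label{thm:Lipschitz}
Let $\epsilon>0$, and suppose all $p_t$ and $f_\theta(p_t)$ lie in a known compact interval $I\subset(0,1)$. There is a procedure whose price is at most $\epsilon$ under the log loss and under every proper loss that is $1$-Lipschitz in the prediction, and for which
\[
  R^\lambda_n\le C+O(\sqrt n\log^3n)
\]
for all $n\ge2$ and $\theta_1,\dots,\theta_n$. The implied constant depends only on $I$ and $\epsilon$.
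\end{theorem}

Many classifiers have finitely many possible outputs: decision trees, voting ensembles, and any system that reports whole percentages. For them, both parts of the theorem of \cite{VPG} extend to all decision makers at once.

\begin{theorem}\label{thm:all}
Let $\epsilon,\kappa>0$, and suppose all $p_t$ lie in a known finite set $P\subset(0,1)$. There is a procedure whose price is at most $\epsilon$ under the log loss and under every unit loss $\ell$, and for which
\[
  R^\lambda_n\le(1+\kappa)C+O(\log^2n),
  \qquad
  R^\ell_n\le O\Bigl(\sqrt{n(C+\log n)}\Bigr)
\]
for all $n\ge2$, all $\theta_1,\dots,\theta_n$, and all unit losses $\ell$. The implied constants depend only on $P$, the calibrating functions, $\epsilon$, and $\kappa$.
\end{theorem}

\subsection*{Multiclass case}

For any finite number of labels we can protect one decision problem, such as counting errors, in addition to the log loss. Base and calibrated predictions are now positive probability vectors. Consider a decision problem with finitely many actions and losses in $[0,1]$. Each prediction comes with a possibly mixed action that is optimal under it, and is charged the loss of that action.

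\begin{proposition}\label{prop:multi}
There is a procedure whose price is at most $\log\frac1\pi$ under the log loss and at most $\epsilon$ in the decision problem, and for which $R^\lambda_n\le C+\log\frac1{1-\pi}+\log(1+n/\epsilon)$.
\end{proposition}

\section{Lower bounds}
\label{sec:lower}

The additional regret in the three theorems cannot be avoided. The following result, proved in Appendix~\ref{app:lower}, applies to all randomized procedures, even those that know $n$.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$, and let the calibrating functions include the function $f$ of \eqref{eq:f}. Each bound below holds, as $n\to\infty$, for some base predictions and labels.
\begin{enumerate}
\item[(a)] Fix $k,N\ge1$ and $0<c_1<\dots<c_N<1$. If the price is at most $\epsilon$ under $\ell^{c_1},\dots,\ell^{c_N}$, then $R^\lambda_n\ge(k+N/2-o(1))\log n$ for a sequence with $k$ switches. The regret under $\ell^{c_1}$ to the constant sequence $f$ is $\Omega(\sqrt{n\log n})$.
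\item[(b)] If the price is at most $\epsilon$ under all $1$-Lipschitz proper losses, then $R^\lambda_n=\Omega(\sqrt n)$ against a single calibrating function, which depends only on $n$. All base and calibrated predictions can be taken in $[0.1,0.6]$.
\item[(c)] If the price is at most $\epsilon$ under all threshold losses, then $R^\lambda_n=\Omega(\log^2n)$ against the constant sequence $f$, even when all $p_t$ are known to be $0.4$.
\item[(d)] If the price is at most $\epsilon$ under all threshold losses for arbitrary $p_t\in[0.35,0.45]$, then $R^\lambda_n=\Omega(n)$ against the constant sequence $f$.
\end{enumerate}
\end{theorem}

With $\mathbf J=\{1/n\}$, \eqref{eq:C} gives $C\le k\log n+O(1)$. So, for fixed $k,N\ge1$ and fixed $\Theta$ containing $f$, the minimax log-loss regret with at most $k$ switches among procedures protecting $N$ distinct thresholds at price $\epsilon$ is
\[
  \bigl(k+N/2+o(1)\bigr)\log n.
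\]
Taking $\mu$ concentrated on one sequence, so that $C=0$, we see from (b) and (c) that the exponent $1/2$ in Theorem~\ref{thm:Lipschitz} and the term $\log^2n$ in Theorem~\ref{thm:all} are optimal.

Two of the statements are versions of known facts. The order $\sqrt{n\log n}$ in (a) is familiar from the case of one loss \cite{EKMW,KP}. Part (d) is the usual obstruction to learning thresholds online \cite{Littlestone}; compare the impossibility result in \cite{LLR}.

\section{Conclusion}
\label{sec:conclusion}

A finite price of protection does not require the loss to be logarithmic, or even mixable, and one sequence of predictions can provide it for many losses. Our guarantees concern losses averaged over the procedure's randomization, which cannot be dispensed with by Remark~\ref{rem:deterministic}.

Several questions remain. We have not determined the power of the logarithm in Theorem~\ref{thm:Lipschitz}, the best dependence on $P$ in Theorem~\ref{thm:all}, or whether $\kappa$ can be $0$ there. With more than two labels the bets of different decision makers need not win together, and we have treated only one of them. The procedures also remain to be tested empirically.

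\appendix

\section{Proofs of the guarantees}
\label{app:upper}

The functions $\phi_n$ cap the accounts, and the following lemma shows that favourable bets stay favourable.

\begin{lemma}\label{lem:phi}
Let $x>0$, and let $g$ be a random variable with $|g|\le1$, $\E g\ge0$, and $x+g>0$. Then $\E\phi_n(x+g)\ge\phi_{n-1}(x)$.
\end{lemma}

\begin{proof}
As $\phi_n$ is increasing, we may scale down $g^+$ and assume $\E g=0$. Then $\E g^3\le\E g^+=\E g^-\le x$, so $X:=x+g$ satisfies $\E X^3\le x(x^2+4)$. Jensen's inequality for the convex function $u\mapsto(a_n+b_nu)^{-1/2}$, under the probability measure with density $X/x$, gives
\[
  \E\phi_n(X)\ge\frac x{\sqrt{a_n+b_n(x^2+4)}}=\frac x{\sqrt{a_{n-1}+b_nx^2}}\ge\phi_{n-1}(x).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

We show by induction that the algorithm is well defined, that all accounts are positive, and that
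\begin{equation}\label{eq:invariant}
  T_n\le\prod_{j=0}^NU^j_n.
\end{equation}
For $n=0$ all these quantities equal $1$. Consider step $n$, and put $g_j(y):=\ell_j(y,p_n)-\ell_j(y,\xi)$, where $\xi=(q,s)$.

If $\xi\ge(p_n,0)$, monotonicity gives $g_j(1)\ge0\ge g_j(0)$, and hence
\begin{equation}\label{eq:order}
  U^j_n(1,\xi)>0\quad\text{and}\quad U^j_n(1,\xi)\ge U^j_n(0,\xi)\qquad\text{for all }j.
\end{equation}
If $\xi\le(p_n,0)$, the same holds with the labels exchanged.

For $q$ close to $1$ we have $U^0_n(0,\xi)<0$, so the left-hand side of the equation in Algorithm~\ref{alg:main} is zero and the right-hand side is positive. For $q$ close to $0$ the opposite holds. Both sides are continuous on a connected space, so a solution exists. At a solution, one side is positive by \eqref{eq:order}, hence so is the other. Thus all accounts are positive for both labels, and $\gamma:=T_n/\prod_jU^j_n$ does not depend on the label.

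We have $\E_qU^0_n=U^0_{n-1}$ because $\E_q(B_{p_n}(y)/B_q(y))=1$. For $j\ge1$, properness gives $\E_qg_j\ge0$, and so $\E_qU^j_n\ge U^j_{n-1}$ by Lemma~\ref{lem:phi}. By \eqref{eq:order}, the accounts are positive functions of $y$ that are monotone in the same direction. Chebyshev's association inequality, applied repeatedly, gives
\[
  \E_q\prod_jU^j_n\ge\prod_j\E_qU^j_n\ge\prod_jU^j_{n-1}.
\]
Next, $\E_q\exp(R^0_n)=\exp(R^0_{n-1})$. For $j\ge1$, the increment $X$ of $R^j$ satisfies $|X|\le1$ and $\E_qX\le0$, so $\E_q\exp(\eta X)\le\exp(\eta^2/2)$ by Hoeffding's lemma. Therefore
\[
  \gamma\prod_jU^j_{n-1}\le\E_qT_n\le T_{n-1}\le\prod_jU^j_{n-1},
\]
which gives $\gamma\le1$ and completes the induction.

Positivity of the accounts gives the statements about the price. Since $a_n>1$ and $\phi_0(\epsilon)\ge\epsilon/3$,
\[
  U^0_n\le\frac1{1-\pi},\qquad
  U^j_n\le\frac3\epsilon\min\bigl(\epsilon+G^j_n,\ b_n^{-1/2}\bigr).
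\]
Keep one summand of \eqref{eq:T} and restrict the integral to the sequences starting with $\theta_1,\dots,\theta_n$. Then \eqref{eq:invariant} yields $R^0_n\le A$ and
\[
  R^j_n\le\frac{A+\log(2/\eta)}\eta+\frac{\eta n}2,\qquad j\ge1.
\]
If $A>n$, the claim about $R^j_n$ is trivial. Otherwise, let $\eta$ be the power of $2$ with $u:=\eta\sqrt{n/A}\in[1,2)$; then $\eta\le1$. For $N\ge1$ we have $A\ge\log(6\sqrt n)>1$, so $\log(2/\eta)\le A$. Hence $R^j_n\le(2/u+u/2)\sqrt{nA}\le\frac52\sqrt{nA}$.\qed

\subsection*{Accounts with capacities}

The procedures for Theorems~\ref{thm:Lipschitz} and~\ref{thm:all} share the following scheme. An account now has a capital $W>0$ and, at each step, a bet $Z:\{0,1\}\to[-1,1]$, with $Z=0$ when the account is not in use. Given an auxiliary probability $m\in[0,1]$, its \emph{edge} is $d:=(\E_mZ)^+$ and its \emph{capacity} is $Wd/3$.

The procedure specifies, continuously in $m$, the probabilities of its possible predictions and a \emph{stake} $x\in[0,Wd/3]$, $x\le1$, for each account. The capital then becomes $W+xZ(y)$, which is positive. An account is \emph{full} if its stake equals its capacity. For a finite set $S$ of accounts, $d_S$ is the largest edge of a full account in $S$, or $0$ if there is none.

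A \emph{$(K,S)$-test} is a positive process $T$ with $T_0\le1$ whose ratio $T_t/T_{t-1}$, as a function of $(y,m)$, is continuous in $m$ and satisfies $\E_m(T_t/T_{t-1})\le1+Kd_S^2$ for all $m$.

\begin{lemma}\label{lem:tests}
Consider countably many tests with uniformly bounded ratios and with weights $\omega>0$ summing to at most $1$. One can choose $m$ at each step so that each $(K,S)$-test among them satisfies, for all $t$,
\[
  \log T_t\le(1+6K|S|)\log\frac1\omega+6K\sum_{i\in S}\log\frac{W_{i,t}}{W_{i,0}}.
\]
\end{lemma}

\begin{proof}
For an account put $b:=x/W\le d/3$. Since $1/(1+u)\le1-u+\frac32u^2$ for $u\ge-1/3$,
\[
  \E_m(W_{t-1}/W_t)\le1-bd+\tfrac32b^2\le1-bd/2.
\]
The last expression is at most $1$, and equals $1-d^2/6$ for a full account. For each test put
\[
  \Phi_t:=\Bigl(T_t\prod_{i\in S}(W_{i,0}/W_{i,t})^{6K}\Bigr)^{1/(1+6K|S|)}.
\]
The weighted inequality of arithmetic and geometric means gives
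\[
  \E_m\frac{\Phi_t}{\Phi_{t-1}}\le\frac{1+Kd_S^2+6K(|S|-d_S^2/6)}{1+6K|S|}=1.
\]
So $\Psi_t:=\sum\omega\Phi_t$ is continuous in $m$, by uniform convergence, and $\E_m\Psi_t\le\Psi_{t-1}$.

We now make the usual step of defensive forecasting. Take $m=0$ if $\Psi_t(1,0)\le\Psi_t(0,0)$, and otherwise take $m=1$ if $\Psi_t(0,1)\le\Psi_t(1,1)$. If neither holds, take a root of $\Psi_t(1,m)=\Psi_t(0,m)$. In each case $\Psi_t\le\Psi_{t-1}$ for both labels. Hence $\omega\Phi_t\le1$ for every test, which is the claim.
\end{proof}

If $\omega$ and the initial capitals in $S$ are at least $n^{-O(1)}$, the lemma gives
\begin{equation}\label{eq:tests}
  \log T_t\le O\bigl((1+K|S|)\log n\bigr),\qquad t\le n.
\end{equation}
We also need the following inequality, for $q,r\in[\tau,1-\tau]$, $m\in[0,1]$, and $\eta\in(0,1)$:
\begin{equation}\label{eq:power}
  \E_m\bigl(B_r(y)/B_q(y)\bigr)^\eta\le1+K_1\bigl((m-q)(r-q)\bigr)^+-K_2(r-q)^2,
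\end{equation}
where $K_1:=2/\tau$ and $K_2:=\eta(1-\eta)\tau^2/2$. To see it, put $z:=B_r(y)/B_q(y)\le1/\tau$. Taylor's formula gives $z^\eta\le1+\eta(z-1)-K_2(z-1)^2$, and we have $|z-1|\ge|r-q|$ and $\E_m(z-1)=(m-q)(r-q)/(q(1-q))$.

When the prediction is random, Jensen's inequality allows us to verify the bounds on exponentiated regret separately for each $q$ in its support.

\subsection*{Proof of Theorem~\ref{thm:Lipschitz}}

Let $\tau$ be a power of $2$ with $I\subseteq[2\tau,1-2\tau]$. All our predictions will lie in $[\tau,1-\tau]$. By \eqref{eq:proper}, a proper loss that is $1$-Lipschitz there has derivative $w(c)(c-y)$ at almost every $c$, with $0\le w\le2$. Writing $G(c)$ for the gain under $\ell^c$, we get
\begin{equation}\label{eq:L1}
  G^\ell=\int w(c)G(c)\,\mathrm dc\ge-2\int G(c)^-\,\mathrm dc.
\end{equation}
This applies to $\tau\lambda$ as well. Let $r_t\in I$ be the Bayes mixture of the calibrated predictions with prior $\mu$; its log-loss regret is at most $C$.

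It suffices to construct, for each large $n$, a procedure that at all times $t\le n$ has $\int G(c)^-\,\mathrm dc=O(\log^{-3}n)$ and log-loss regret $O(\sqrt n\log^3n)$ to $(r_t)$. Indeed, we can run these procedures on consecutive epochs of lengths $n=2^i$, copying the base predictions during enough initial epochs to make the total price at most $\epsilon$.

\emph{The procedure.} Let $\Delta$ and $\delta$ be powers of $2$ within a factor of $2$ of $n^{-1/4}\log^{3/2}n$ and $n^{-1/2}\log^{-2}n$, respectively. Assume $\delta\le\Delta\le\tau/2$, and put $M:=\Delta/\delta$. Divide $[\tau,1-\tau]$ into cells of width $\delta$, numbered from left to right, each having an account with initial capital $1/n$.

Let $j$ be the \emph{home} cell, the one containing $p_t$. For $i\ne j$, let $\sigma_i$ be the sign of $i-j$ and $v_i$ the endpoint of cell $i$ farther from $p_t$. The bet of cell $i$ is $\sigma_i(y-v_i)-\Delta$. Its stake $x_i$ is the minimum of $1$ and the capacities of the cells $i'$ on the same side of $j$ with $|i'-j|\le\max(|i-j|,M)$.

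The stakes vanish on at least one side of $j$ and are nonincreasing away from $j$. We predict $v_i$ with probability $x_i-x_{i+\sigma_i}$, where nonexistent cells have stake $0$, and $p_t$ with the remaining probability. Thus the prediction moves across cell $i$ with probability $x_i$. Every move is towards $m$, stops short of $m$, and crosses at least $M$ cells.

\emph{Regret.} Let $S$ consist of all cells. Suppose that $q$ is in the support and $(m-q)(r_t-q)>0$. If $q=p_t$, one of the first $M$ cells in the direction of $m$ is full. If $q=v_i$, the next cell exists, as $r_t$ lies beyond $q$, and it is full. In both cases $|m-q|\le d_S+3\Delta$. So, for $\eta=1/2$ and any $q$ in the support, the right-hand side of \eqref{eq:power} is at most
\[
  1+\frac{K_1^2}{4K_2}(d_S+3\Delta)^2\le1+K(d_S^2+\Delta^2)
\]
with a constant $K$. If $R_t$ is the regret to $(r_t)$, then $\exp(R_t/2-K\Delta^2t)$ is a $(K,S)$-test. We will use at most $n$ tests in all, each with weight $1/n$. By \eqref{eq:tests},
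\[
  R_t\le O(n\Delta^2+\delta^{-1}\log n)=O(\sqrt n\log^3n).
\]

\emph{Price.} Let $c$ be interior to cell $j$, and let $H(c)$ be the part of $G(c)$ earned when $j$ was the home cell. Let $X_j$ be the sum of the stakes of cell $j$ so far. At the other steps $G(c)$ grows by $x_j\sigma_j(y-c)\ge x_j\sigma_j(y-v_j)$. As the capital of the cell is positive,
\begin{equation}\label{eq:cushion}
  G(c)\ge H(c)+\Delta X_j-1/n.
\end{equation}
Let $n_j^\uparrow$ and $n_j^\downarrow$ be the accumulated probabilities of upward and downward moves from the home cell $j$, and let $n_j$ be their sum.

An increment of $H(c)$ has the form $z\sigma(y-c)$, where $\sigma=\pm1$, $z$ lies between $0$ and the increment of $n_j$, and $\sigma(m-c)\ge\Delta$ if $z>0$. For $\eta\in[\Delta,1]$,
\[
  \E_m\exp(-\eta z\sigma(y-c))\le1-\eta z\Delta+\eta^2z\le\exp(\eta(\eta-\Delta)z).
\]
Hence $\int\exp\bigl(-\eta H(c)-\eta(\eta-\Delta)n_{j(c)}\bigr)\,\mathrm dc$ is a $(0,\emptyset)$-test, where $j(c)$ is the cell of $c$. We include it for every power of two $\eta\in[\Delta,1]$, and by Lemma~\ref{lem:tests} it never exceeds $n$.

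Fix a time $t\le n$ and put $L:=4\log n$. By Markov's inequality, outside a set of $c$ of measure at most $n^{-2}$ we have $-H(c)\le(\eta-\Delta)n_j+L/\eta$ for all these $\eta$. Also $-H(c)\le n_j$. It follows that
\[
  -H(c)\le\psi(n_j),\qquad\psi(u):=\min\bigl(u,\ 3\sqrt{Lu},\ L/\Delta\bigr).
\]
Here the third bound comes from $\eta=\Delta$. The second follows from the other two unless $\Delta<\sqrt{L/n_j}<1$, in which case we round $\sqrt{L/n_j}$ up to a power of $2$ and use it as $\eta$. Being concave with $\psi(0)=0$, $\psi$ is subadditive.

Group the cells into $O(1/\Delta)$ blocks of at most $M$ consecutive cells. Let $s_j^\uparrow$ be the sum of $n_i^\uparrow$ over the cells $i<j$ in the block of $j$, and $s_j^\downarrow$ the sum of $n_i^\downarrow$ over its cells $i>j$. Every move crosses $M$ cells, so $X_j\ge s_j^\uparrow+s_j^\downarrow$. By \eqref{eq:cushion}, outside the exceptional set,
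\[
  G(c)^-\le\frac1n+\bigl(\psi(n_j^\uparrow)-\Delta s_j^\uparrow\bigr)^++\bigl(\psi(n_j^\downarrow)-\Delta s_j^\downarrow\bigr)^+.
\]
For $u>0$ and $s\ge0$,
\[
  (\psi(u)-\Delta s)^+\le\frac{5L}\Delta\,\frac u{s+u}.
\]
For $u\ge s$ this follows from $\psi\le L/\Delta$, and for $u<s$ from $3\sqrt{Lu}-\Delta s\le9Lu/(4\Delta s)$.

Now sum over a block in one direction. The cells with $s+u\le1$ contribute at most $1$, as $\psi(u)\le u$. Over the other cells the fractions $u/(s+u)$ sum to at most $1+\log n$. The exceptional set contributes at most $n\cdot n^{-2}$ to the integral, so
\[
  \int G(c)^-\,\mathrm dc\le\frac2n+O\Bigl(\frac{\delta\log^2n}{\Delta^2}\Bigr)=O(\log^{-3}n).\qed
\]

\subsection*{Proof of Theorem~\ref{thm:all}}

Let $F:=\{f_\theta(p):\theta\in\Theta,\ p\in P\}\supseteq P$, and let $\tau$ be a power of $2$ with $F\subset[2\tau,1-2\tau]$. Put $h_t:=\tau2^{-\lceil\log_2t\rceil}$ and $\Gamma_t:=h_t\mathbb Z\cap[\tau,1-\tau]$.

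\emph{The procedure.} There is an account $(p,v)$ for each $p\in P$ and each dyadic rational $v\in(0,1)$. Its initial capital is $\epsilon4^{-i}/|P|$, where $2^i$ is the denominator of $v$ in lowest terms. The total initial capital is $\epsilon/2$. The account is in use at step $t$ if $p=p_t$ and $v\in\Gamma_t$, and its bet is then $Z(y):=\operatorname{sign}(v-p)(y-v)$. These accounts enforce a one-sided form of calibration in the sense of \cite{FV}.

Only the $v$ strictly between $p_t$ and $m$ have positive capacity. Go through them from $m$ towards $p_t$, giving each the largest stake allowed by its capacity and by the condition that the stakes sum to at most $1$. Predict each $v$ with probability equal to its stake, and $p_t$ with the remaining probability. This rule is continuous in $m$ and has the following property.
\begin{quote}
$(*)$ If $q$ is in the support, $v\in\Gamma_t$, and $(v-q)(m-q)>0$, then $(p_t,v)$ is full and its edge is $(|m-q|-|v-q|)^+$.
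\end{quote}

\emph{Price.} For a unit loss, \eqref{eq:proper} gives $\ell(y,p)-\ell(y,v)\ge w_{p,v}Z(y)$ with $w_{p,v}\in[0,2]$. Hence
\[
  G^\ell_n\ge\sum_{p,v}w_{p,v}\bigl(W_{(p,v),n}-W_{(p,v),0}\bigr)\ge-\epsilon.
\]
Only the values of $\ell$ on $[\tau,1-\tau]$ matter, so this also applies to $\lambda/\log(1/\tau)$. Dividing $\epsilon$ by $\log(1/\tau)$ at the outset covers the log loss.

For each horizon $n\ge2$ we now define polynomially many tests, frozen after step $n$. They can be given weights $n^{-O(1)}$ with total at most $1$, so that \eqref{eq:tests} applies.

\emph{Log-loss regret.} Put $\eta:=1/(1+\kappa)$ and $\Lambda:=4K_1/K_2\ge1/\tau$. Let $S:=P\times V$, where
\[
  V:=\bigcup_{t\le n}\{v\in\Gamma_t:\operatorname{dist}(v,F)\le\Lambda h_t\}.
\]
There are $O(\log n)$ different meshes $h_t$, so $|S|=O(\log n)$.

At step $t\le n$, let $q$ be in the support, let $r\in F$ satisfy $(m-q)(r-q)>0$, and put $u:=|r-q|$. Let $h$ be the smallest of $h_1,\dots,h_t$ with $\Lambda h\ge u$; then $h\le h_t+2u/\Lambda$. Let $v$ be the first point of $h\mathbb Z$ strictly beyond $q$ in the direction of $r$. It lies between $q$ and $r$ or within $h$ of $r$, so $v\in V\cap\Gamma_t$. By $(*)$, $|m-q|\le d_S+h_t+2u/\Lambda$. The right-hand side of \eqref{eq:power} is therefore at most
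\[
  1+K_1u(d_S+h_t)-\tfrac12K_2u^2\le1+K(d_S^2+h_t^2),\qquad K:=K_1^2/K_2.
\]
The final bound also holds when $(m-q)(r-q)\le0$. Thus $\int\exp(\eta R^\lambda_t-K\sum_{i\le t}h_i^2)\,\mathrm d\mu$ is a $(K,S)$-test. As $\sum_ih_i^2<\infty$, \eqref{eq:tests} gives $\eta R^\lambda_n\le C+O(\log^2n)$.

\emph{Regret under unit losses.} Let $z_0<\dots<z_D$ be the points of $\Gamma_n\cup F$, and put $s:=\lceil\sqrt n\rceil$. Fix $c=z_i$ with $i<D$, and $\eta\in\{1/n,2/n,\dots,1\}$. Let $v_-\le c<v_+$ be adjacent points of $\Gamma_s$, and let $S:=P\times\{v_-,v_+\}$.

The expectation $\E_m(\ell^c(y,q)-\ell^c(y,r))$ is at most $|m-c|$, and it is positive only if $q\le c<m$ or $m<c<q$. At steps $t\ge s$, property $(*)$ for $v_+$ or $v_-$, respectively, then gives $|m-c|\le d_S+h_s$. So the increment $X_t\in[-1,1]$ of the regret under $\ell^c$ satisfies
\[
  \E_m\exp(\eta X_t)\le1+\eta(d_S+h_s)+\eta^2\le1+d_S^2+1/n+2\eta^2.
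\]
Hence $\int\exp\bigl(\sum_{t'=s}^t(\eta X_{t'}-2\eta^2-1/n)\bigr)\,\mathrm d\mu$ is a $(1,S)$-test. By \eqref{eq:tests}, the regret under $\ell^c$ is at most $s+2\eta n+(C+O(\log n))/\eta$. It is also at most $n$. Optimizing $\eta$ gives $O(\sqrt{n(C+\log n)})$.

Finally, all predictions involved lie in $\{z_0,\dots,z_D\}$. On this set, by \eqref{eq:proper}, any unit loss has the form
\[
  \ell(y,q)=\ell(y,z_0)+\sum_{i<D}w_i(c_i-y)1_{q>z_i}
\]
with $c_i\in[z_i,z_{i+1}]$, $w_i\ge0$, and $\sum_iw_i\le2$. Replacing each $c_i$ by $z_i$ changes the regret by at most $2nh_n\le2$ and turns it into the $w$-weighted sum of the regrets just bounded.\qed

\subsection*{Proof of Proposition~\ref{prop:multi}}

The action is chosen by a variant of Kelly's rule \cite{Kelly}. At the current step, let $p$ be the base prediction and $r$ the Bayes mixture of the calibrated predictions. Let $S$ be the exponential of the log-loss gain so far, and let $W$ be $\epsilon$ plus the gain in the decision problem. Assume inductively that $S>\pi$ and $W>0$.

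For a mixed action, let $g_y$ be its gain over the base action when the label is $y$. Among the mixed actions with all $W+g_y>0$, choose one maximizing
\[
  (S-\pi)W\sum_yr_y\log(W+g_y)+\pi\sum_yp_yg_y.
\]
The maximum is attained, since $g=0$ is feasible and the objective tends to $-\infty$ when some $W+g_y\to0$. The gradient at the maximizer is
\[
  z_y:=(S-\pi)\frac{r_yW}{W+g_y}+\pi p_y.
\]
By the first-order condition, the chosen action is optimal under $q:=z/\sum_yz_y$, which we announce. In particular $\sum_yz_yg_y\ge0$, whereas $\sum_yp_yg_y\le0$. So $\sum_yr_yg_y/(W+g_y)\ge0$, which implies $\sum_yz_y\le S$.

The new values $S'=Sq_y/p_y\ge z_y/p_y$ and $W'=W+g_y>0$ therefore satisfy
\[
  (S'-\pi)W'\ge(S-\pi)W\,r_y/p_y>0.
\]
This proves the bounds on the price. Multiply these inequalities over the steps, starting from $(1-\pi)\epsilon$, and use $W\le\epsilon+n$. The regret to the Bayes mixture is then at most $\log\frac1{1-\pi}+\log(1+n/\epsilon)$.\qed

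\section{Proofs of the lower bounds}
\label{app:lower}

We always draw the label from the comparator's prediction $r_t$. The expected log-loss regret is then $\sum_t\E\KL(r_t\|q_t)$, where $q_t$ is the procedure's prediction and $\KL$ is the Kullback--Leibler divergence between Bernoulli distributions. Every step contributes a nonnegative amount, and a lower bound on the expectation is attained by some realization. We say that a prediction \emph{exceeds} $c$ if $\ell^c$ treats it as being above $c$.

The first lemma is a special case of Burkholder's weak-type inequality for the square function \cite{Burkholder}; we include its short proof.

\begin{lemma}\label{lem:square}
Let $W_0,\dots,W_L$ be a nonnegative martingale with increments bounded by $1$ in absolute value. Suppose their conditional variances are at least $vz_t^2$, where $v\in(0,1]$ and the $z_t\in[0,1]$ are predictable. Then, for $\alpha\in(0,1]$,
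\[
  \Prob\Bigl(\sum_tz_t\ge\alpha L\Bigr)\le\frac{3\,\E W_0}{v\alpha^2\sqrt L}.
\]
\end{lemma}

\begin{proof}
The probability that $W$ ever reaches $\sqrt L$ is at most $\E W_0/\sqrt L$. Let $\zeta$ be the first time it does so, or $L$ if it never does. Then
\[
  v\,\E\sum_{t\le\zeta}z_t^2\le\E\bigl(W_\zeta^21_{W_0<\sqrt L}\bigr)\le2\sqrt L\,\E W_0.
\]
The event in the lemma implies $\sum_tz_t^2\ge\alpha^2L$, and Markov's inequality finishes the proof.
\end{proof}

The next lemma says that a protected procedure must wait before crossing a threshold.

\begin{lemma}\label{lem:wait}
Fix $\epsilon,\gamma>0$ and a compact subinterval of $(0,1)$. Let $c<r$ lie in it and satisfy $L\KL(r\|c)\le(\frac12-\gamma)\log L$. Suppose the base predictions are at most $c$ during the first $s+L$ steps. Suppose the conditional probability of label $1$ is at most $c$ during the first $s$ steps and equals $r$ during the next $L$. If a procedure has price at most $\epsilon$ under $\ell^c$ and exceeds $c$ at step $t$ with probability $z_t$, then
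\[
  \E\sum_{t=s+1}^{s+L}z_t=o(L)
\]
as $L\to\infty$, uniformly in everything that has not been fixed.
\end{lemma}

\begin{proof}
The process $W_t:=\epsilon+\sum_{i\le t}z_i(y_i-c)$ is nonnegative, and $\E W_s\le\epsilon$. Let $\Prob_0$ be the law obtained by replacing $r$ with $c$. For fixed $\alpha>0$, Lemma~\ref{lem:square} shows that the event $E:=\{\sum_{t=s+1}^{s+L}z_t\ge\alpha L\}$ has $\Prob_0(E)=O(L^{-1/2})$.

Under the true law, the log likelihood ratio to $\Prob_0$ has mean at most $(\frac12-\gamma)\log L$ and variance $O(L(r-c)^2)=O(\log L)$. By Chebyshev's inequality, it exceeds $\frac{1-\gamma}2\log L$ with probability $O(1/\log L)$. So
\[
  \Prob(E)\le O(1/\log L)+L^{(1-\gamma)/2}\,\Prob_0(E)\to0.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Use $k+N$ phases of length $L:=\lfloor n/(k+N)\rfloor$: one switching phase, then $N$ threshold phases, then $k-1$ switching phases.

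In a switching phase the base prediction is a fixed $p$ with $f(p)<c_1$. The comparator changes once, from the identity to $f$ or back. It does so at the start of one of $\lfloor L/\lceil\log^2n\rceil\rfloor$ segments of length $\lceil\log^2n\rceil$, chosen uniformly and independently of the past. By Hoeffding's inequality, the frequencies of labels in the segments identify this choice with probability $1-o(1)$. By Fano's inequality, the mutual information between the choice and the labels of the phase is at least $(1-o(1))\log n$. The expected regret in the phase is at least this mutual information, since averaging a random prediction cannot increase its log loss.

In the $j$th threshold phase the comparator is $f$. Fix $\gamma\in(0,\frac12)$, define $r_j>c_j$ by $L\KL(r_j\|c_j)=(\frac12-\gamma)\log L$, and use the base prediction $f^{-1}(r_j)$. Since $r_j\to c_j$, for large $n$ this base prediction is below $c_j$, and so are all earlier base predictions and label probabilities. By Lemma~\ref{lem:wait}, the expected regret in the phase is at least
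\[
  (1-o(1))L\KL(r_j\|c_j)=(\tfrac12-\gamma-o(1))\log n.
\]
Summing over the phases and letting $\gamma\to0$ proves the first claim.

For the second, use only the first threshold phase, with $L=n$ and $\gamma=1/4$. The expected regret under $\ell^{c_1}$ is $(1-o(1))n(r_1-c_1)=\Omega(\sqrt{n\log n})$.

\medskip
\emph{Part (b).} Put $\Delta:=n^{-1/4}$ and $L:=\lceil\Delta^{-2}\rceil$, and take a calibrating function equal to $p+2\Delta$ on $[0.1,0.5]$. Consider the $M:=\lfloor1/(20\Delta)\rfloor$ \emph{blocks}
\[
  [\tfrac14+5i\Delta,\ \tfrac14+(5i+1)\Delta],\qquad0\le i<M.
\]
Divide each into $D:=\lfloor\gamma/\Delta\rfloor$ equal \emph{pieces}. The constants $\gamma,\beta\in(0,1)$ will be chosen below. Each piece has a turn of $L$ steps, during which the base prediction is its left endpoint. The blocks come in increasing order, and the pieces within a block in decreasing order. The remaining $n-MDL$ steps are \emph{idle}, meaning that the base prediction is $0.1$.

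Let $H^V_t$ be the gain under $\ell^c$ up to time $t$, averaged over $c$ in the piece $V$. A block is \emph{abandoned} at the first time $t$ at which $H^V_t\le-\beta\sqrt L$ for one of its pieces $V$ whose turn did not end before $t$. We then mark one such piece and make all remaining steps of the block idle.

The process $H^V$ has nonpositive drift at each step at which the base prediction and the label probability are on the same side of the interior of $V$. This is so at all steps before the turn of $V$ and, if $V$ is marked, at all steps after its marking. Let $Y$ be the union of the marked pieces and $m$ their number. For every realization, $\int_Y\ell^c\,\mathrm dc$ is a $1$-Lipschitz proper loss. Hence
\[
  -\epsilon\le\frac\Delta D\,\E\sum_{V\text{ marked}}H^V_n\le-\frac{\beta\sqrt L\,\Delta}D\,\E m,
\]
and so $\E m\le\epsilon D/\beta$. This is at most $M/2$ once $\gamma$ is small enough in terms of $\beta$ and $\epsilon$.

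Now fix a piece $V$ with left endpoint $p$ and turn $s+1,\dots,s+L$. For $t$ in the turn, let $z_t$ be the probability of exceeding $c$, averaged over $c\in V$, with $z_t:=0$ after abandonment. Stopped at abandonment, $H^V+\beta\sqrt L+1$ is nonnegative up to time $s+L$ and is a supermartingale up to time $s$. Let $W_s$ be its value at time $s$, and put $W_t:=W_s+\sum_{i=s+1}^tz_i(y_i-p)$. This dominates the stopped process, so it is nonnegative.

Let $\Prob_0$ be the law under which the non-idle labels in this turn are drawn from $B_p$. By Lemma~\ref{lem:square}, the event $E:=\{\sum_tz_t\ge L/2\}$ has $\Prob_0(E)=O(\beta+L^{-1/2})$. The divergence of the true law from $\Prob_0$ is $O(L\Delta^2)=O(1)$, so the data processing inequality gives $\Prob(E)\le O(1)/\log(1/\Prob_0(E))$. We choose $\beta$ so that $\Prob(E)\le1/4$ for large $n$.

Suppose the block is never abandoned and $E$ fails. At step $t$ of the turn, the prediction is at most $p+\Delta$ with probability at least $1-z_t$. By Pinsker's inequality, the divergences in this turn then add up to at least $(L/2)\cdot2\Delta^2\ge1$. Summing over all pieces, the expected regret is at least
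\[
  D(M-\E m-M/4)\ge DM/4=\Omega(\sqrt n).
\]

\emph{Part (c).} Put $r:=f(0.4)$. For every $q$,
\[
  \KL(r\|q)\ge\int_0^r1_{q\le c}\,\frac{r-c}{c(1-c)}\,\mathrm dc.
\]
Let $c=r-\delta$ with $n^{-1/3}\le\delta\le n^{-1/4}$, and put $L_\delta:=\lfloor\delta^{-2}(\log n)/50\rfloor$. For large $n$ we have $\sqrt n\le L_\delta\le n$ and $L_\delta\KL(r\|c)\le5L_\delta\delta^2\le\frac14\log L_\delta$. By Lemma~\ref{lem:wait} with $s=0$, the expected number of predictions not exceeding $c$ is at least $L_\delta/2$. The expected regret is therefore at least
\[
  \int_{n^{-1/3}}^{n^{-1/4}}2\delta L_\delta\,\mathrm d\delta=\Omega(\log^2n).
\]

\emph{Part (d).} Let $p_t:=0.4+0.1\sum_{i<t}(1-2y_i)3^{-i}$ and $c:=p_{n+1}$. For $t\le n$, $p_t>c$ if and only if $y_t=1$, so the base predictions have zero loss under $\ell^c$. If $z_t$ is the probability of exceeding $1/2$, the bound on the price gives $0.35\sum_tz_t(1-y_t)\le\epsilon$ for every realization. Since $0.59\le f(p_t)\le0.7$, it follows that $\E\sum_tz_t=O(1)$. The expected regret is at least $(n-O(1))\KL(0.59\|0.5)$.\qed

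\end{document}
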